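# The Zero-Distortion Limit of Lossy Maximum Likelihood Estimators

Claude

*Autonomous unpublished manuscript*

**Abstract**

A lossy maximum likelihood estimator maximizes the probability of the distortion ball of radius $D$ around the data. For fixed $D$ it estimates a good codebook distribution, not the source. We ask whether it estimates the source when $D=D_n\to0$. For memoryless sources on $\mathbb R^d$ and squared-error distortion, we find necessary and sufficient conditions for this to happen in every model that contains the source. If the source has a density, the condition is $nD_n^{d/2}\to\infty$. In general there is a second condition, which we express through the tangent measures of the source. All rectifiable sources satisfy it. For the Cantor distribution it fails, and no choice of $D_n$ works.

## 1 Introduction

Let $(X_n)_{n\ge1}$ be i.i.d. with distribution $P$ on $\mathbb R^d$ and let $\Theta$ be a family of probability distributions. The lossy likelihood of $Q\in\Theta$ is

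$$Q^n(B(X_1^n,D)),$$

where $B(X_1^n,D)$ is the set of strings within distortion $D$ of the data. Its negative logarithm is an ideal lossy code length [14], and its maximizers are the lossy maximum likelihood estimators (lossy MLEs) of Harrison and Kontoyiannis (2002) [7]. Harrison (2003) [6] gives conditions under which they converge to the minimizers of $R(P,Q,D)$, the rate of a random codebook drawn from $Q$. He points out that the limit need not be $P$. That paper keeps $D$ fixed, as does the later second-order theory [16].

It is natural to expect that the source reappears as $D\to0$. One might even hope that a small distortion repairs ordinary maximum likelihood, which can fail in correctly specified models [2, 10]. Seo and Lindsay (2013) [21] obtain such a repair by smoothing both the data and the model. Here we determine exactly when the lossy likelihood provides one. Two things are needed (Theorem 4.2). The sample must be dense at scale $\sqrt{D_n}$, and the gap

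$$G(D):=R(P,P,D)-R(P,D) \tag{1.1}$$

must vanish along $D_n$, where $R(P,D)$ is the rate distortion function. This gap is the rate lost by using the source as its own codebook, as string-matching schemes do [22].

For sources with finite differential entropy, the vanishing of (1.1) is what high-resolution theory predicts. The Shannon lower bound is then asymptotically tight [12, 15], and the cost of a mismatched codebook is approximately the relative entropy $H(P\|Q)$ [5, 13]. For singular sources there are dimension formulas and lower bounds for $R(P,D)$ [9, 20], but these do not resolve a bounded quantity like (1.1). We characterize the sources for which $G(D)\to0$ (Theorem 4.5). In particular, $G$ vanishes on average over scales if and only if the source, magnified around a typical point, looks on average like Lebesgue measure on a linear subspace.

The geometric methods come from the theory of tangent measures of Marstrand [17] and Preiss [19]. Averaging their distributions over scales is an idea from [8, 18].

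We treat only memoryless sources and models with squared-error distortion, and consistency always means convergence in probability. The model is arbitrary. The only assumption on the source is that $\lfloor X_1\rfloor$, taken coordinatewise, has finite entropy. This holds if $E\log(1+|X_1|)<\infty$, and without it $R(P,D)$ is infinite [12].

## 2 Blow-ups

For a Borel measure $\nu$ on $\mathbb R^d$ and $s>0$, define

$$k_s(x,y):=e^{-s|x-y|^2},\qquad Z^\nu_s(x):=\int k_s(x,y)\,\nu(dy).$$

Let $\mathcal M$ be the set of $\nu$ with $Z_1^\nu(0)=1$ and $Z_s^\nu(0)<\infty$ for all $s>0$. Say that $\nu_j\to\nu$ if $k_s(0,\cdot)\nu_j\to k_s(0,\cdot)\nu$ weakly for each $s$. This makes $\mathcal M$ a separable metrizable space, and we fix a bounded metric, written $\operatorname{dist}$. A subset is relatively compact if and only if $Z_s^\nu(0)$ is bounded on it for each $s$. If $\nu_j\to\nu$, then $Z_s^{\nu_j}\to Z_s^\nu$ locally uniformly, and every point of $\operatorname{supp}\nu$ is a limit of points of $\operatorname{supp}\nu_j$.

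The *blow-up* of $\nu$ at the point $x$ and scale $r$ is

$$\nu_{x,r}:=\frac{\nu(x+r\,\cdot\,)}{Z^\nu_{1/r^2}(x)}\in\mathcal M.$$

The map $\nu\mapsto\nu_{0,r}$ is continuous on $\mathcal M$, and $(\nu_{x,r})_{0,r'}=\nu_{x,rr'}$.

A measure in $\mathcal M$ is *flat* if it is a multiple of Lebesgue measure on a linear subspace, possibly $\{0\}$. The flat measures form a compact set $\mathcal F$. We also need the closed sets

$$\mathcal K_s:=\{\nu\in\mathcal M: Z_s^\nu(y)\le Z_s^\nu(0)\text{ for all }y,\text{ with equality on }\operatorname{supp}\nu\},\qquad \mathcal K:=\bigcap_{s>0}\mathcal K_s.$$

We call the members of $\mathcal K$ *peaked*. By continuity the intersection can be taken over rational $s$. Also, $\nu\in\mathcal K_s$ if and only if $\nu_{0,1/\sqrt s}\in\mathcal K_1$.

Flat measures are peaked. So is normalized counting measure on a lattice, since by Poisson summation its $Z_s$ has nonnegative Fourier coefficients. We do not classify peaked measures, but we can describe them at small scales.

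**Proposition 2.1.** If $\nu$ is peaked, then $\nu_{0,r}$ converges to a flat measure as $r\to0$.

Peaked measures are special cases of the uniformly distributed measures studied by Kirchheim and Preiss [11]. The inequality off the support allows a short direct proof, which is given in the Appendix.

## 3 Lossy MLEs

Fix a nonrandom sequence $D_n>0$ with $D_n\to0$. We write $X$ for a variable with distribution $P$, $\hat P_n$ for the empirical distribution of $X_1^n$, and $O(x,r)$ for the open Euclidean ball. Logarithms are natural. Define

$$B(x_1^n,D):=\Big\{y_1^n:\frac1n\sum_{i=1}^n|x_i-y_i|^2\le D\Big\},\qquad L_n(Q):=-\frac1n\log Q^n(B(X_1^n,D_n)).$$

A *model* is any set $\Theta$ of probability measures on $\mathbb R^d$ that contains $P$. It carries the topology of weak convergence. A sequence of *lossy MLEs* is a data-dependent sequence $\hat\theta_n\in\Theta$ with

$$L_n(\hat\theta_n)\le\inf_{Q\in\Theta}L_n(Q)+\epsilon_n$$

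for some nonrandom $\epsilon_n\to0$. We say that lossy MLEs are *universally consistent* for $P$ and $(D_n)$ if, in every model, every such sequence converges to $P$ in probability.[^1]

[^1]: Estimators need not be measurable, and statements about them refer to outer probability. Since $L_n$ is jointly lower semicontinuous in $Q$ and the data, its infimum over a Borel set is universally measurable.

Typically $L_n$ diverges, so we center it. With the infimum taken over all probability measures, let

$$L_n^*:=\inf_QL_n(Q),\qquad \Gamma_n:=L_n(P)-L_n^*.$$

Recall that $f_n$ epi-converges to $f$ if, for each $Q$, we have $\liminf f_n(Q_n)\ge f(Q)$ for every sequence $Q_n\to Q$ and $\limsup f_n(Q_n)\le f(Q)$ for some sequence $Q_n\to Q$.

**Proposition 3.1.** Almost surely, $L_n-L_n^*$ epi-converges to $H(P\|\cdot)$ on the space of all probability measures.

This is the limit one would hope for, and it holds for every source. It does not give consistency, because the sequences that attain the epi-limit at $P$ may lie outside the model. What matters is whether the constant sequence $P$ attains it.

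**Proposition 3.2.** Lossy MLEs are universally consistent if and only if $\Gamma_n\to0$ in probability. If this fails and $P(\{z\})=0$, then for small $\epsilon>0$ every sequence of lossy MLEs is inconsistent in the closed model

$$\{P\}\cup\{Q:Q(\{z\})\ge\epsilon\}. \tag{3.1}$$

## 4 Consistency at Vanishing Distortion

The rate functions in (1.1) are

$$R(P,Q,D):=\inf_WH(W\|P\times Q),\qquad R(P,D):=\inf_QR(P,Q,D),$$

where $W$ ranges over joint distributions with first marginal $P$ and $\int|x-y|^2\,dW\le D$. We will see that $0\le G(D)\le d\log(5e)$ for every source.

### 4.1 Necessary and sufficient conditions

The condition that the sample is dense at scale $\sqrt{D_n}$ is

$$E\min\left\{n,\ \log\left(1+\frac1{nP(O(X,\sqrt{D_n}))}\right)\right\}\to0. \tag{4.1}$$

For a fixed radius the left side tends to zero by dominated convergence, because of the entropy assumption. So (4.1) holds whenever $D_n\to0$ slowly enough. We write $o_P(1)$ for terms that vanish in probability.

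**Proposition 4.1.**

(a) In all cases, $\Gamma_n\ge G(D_n)-o_P(1)$.

(b) If (4.1) holds, then $\Gamma_n=G(D_n)+o_P(1)$.

(c) If $\Gamma_n=o_P(1)$, then (4.1) holds.

Together with Proposition 3.2, this proves our first main result.

**Theorem 4.2.** Lossy MLEs are universally consistent if and only if (4.1) holds and $G(D_n)\to0$.

When the gap does not vanish, it is exactly the relative entropy by which a lossy MLE can be led astray.

**Corollary 4.3.** Suppose that (4.1) holds and $G(D_n)\to\gamma$.

(a) If $\mathcal C$ is compact and $\inf_{\mathcal C}H(P\|\cdot)>\gamma$, then $\operatorname{Prob}\{\hat\theta_n\in\mathcal C\}\to0$ in every model.

(b) If $\mathcal U$ is open and $\inf_{\mathcal U}H(P\|\cdot)<\gamma$, then $\operatorname{Prob}\{\hat\theta_n\notin\mathcal U\}\to0$ in the model $\{P\}\cup\mathcal U$.

Indeed, Proposition 3.1 gives $\liminf_n\inf_{\mathcal C}(L_n-L_n^*)>\gamma$ and $\limsup_n\inf_{\mathcal U}(L_n-L_n^*)<\gamma$, while $L_n(P)-L_n^*\to\gamma$ in probability.

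### 4.2 The geometry of the source

It remains to decide when the gap vanishes. We first study its version at a fixed slope,

$$g(s):=\sup_QE\log\frac{Z_s^Q(X)}{Z_s^P(X)}.$$

**Proposition 4.4.** For any sequence $r_j>0$, we have $g(r_j^{-2})\to0$ if and only if $E\operatorname{dist}(P_{X,r_j},\mathcal K_1)\to0$.

Applying this at all scales, and then using Proposition 2.1, leads to the second main result.

**Theorem 4.5.** The following are equivalent.

1. $G(D)\to0$ as $D\to0$.
2. $E\operatorname{dist}(P_{X,r},\mathcal K)\to0$ as $r\to0$.
3. Lossy MLEs are universally consistent for every $D_n\to0$ that satisfies (4.1).
4. Lossy MLEs are universally consistent for some $D_n\to0$ with $D_{n+1}/D_n\to1$.

Moreover, as $\tau\to\infty$,

$$\frac1\tau\int_0^\tau G(e^{-t})\,dt\to0\quad\Longleftrightarrow\quad\frac1\tau\int_0^\tau E\operatorname{dist}(P_{X,e^{-t}},\mathcal F)\,dt\to0. \tag{4.2}$$

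### 4.3 Examples

#### 4.3.1 Example: densities and rectifiable sources

Suppose that $P$ is $m$-rectifiable, meaning that it has a density with respect to $m$-dimensional Hausdorff measure on a countably $m$-rectifiable set. For $P$-almost every $x$, the measures $r^{-m}P(x+r\,\cdot\,)$ converge vaguely to a positive multiple of Lebesgue measure on an $m$-dimensional subspace [1, Theorem 2.83]. At such a point $P(O(x,r))/r^m$ is bounded in $r$, so $P_{x,r}$ converges in $\mathcal M$ to a flat measure. Hence $G(D)\to0$, with no assumption on differential entropy. The same holds for mixtures of rectifiable sources of different dimensions, by the Besicovitch differentiation theorem.

**Corollary 4.6.** Suppose that $P$ has a density on $\mathbb R^d$ and put $m=d$, or that $P$ has a density on a compact $m$-dimensional $C^1$ submanifold. Then lossy MLEs are universally consistent if and only if $nD_n^{m/2}\to\infty$.

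For instance, the ordinary likelihood is unbounded over location-scale mixtures of Gaussians on $\mathbb R$ [10], but lossy MLEs with $D_n=1/n$ consistently estimate the mixture distribution. No compactness, domination or envelope condition is needed.

#### 4.3.2 Example: fractal sources

Call $P$ *$\alpha$-regular* if there is a $b$ with $b^{-1}r^\alpha\le P(O(x,r))\le br^\alpha$ for all $x\in\operatorname{supp}P$ and $0<r\le1$.

**Proposition 4.7.** If $P$ is $\alpha$-regular and $\alpha$ is not an integer, then $\liminf_{D\to0}G(D)>0$.

Let $P$ be the middle-thirds Cantor distribution, and use the model (3.1) with $z=2$ and $-\log(1-\epsilon)<\liminf G$. Moving mass $\epsilon$ to $z$ increases $L_n$ by at most $-\log(1-\epsilon)$. So Proposition 4.1(a) shows that, for *every* sequence $D_n\to0$, the lossy MLE rejects the true source with probability tending to one. It prefers a distribution with mass at least $\epsilon$ at a point far from all the data.

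#### 4.3.3 Example: a source with lattice blow-ups

Rectifiability is not necessary in Theorem 4.5, and $\mathcal K$ cannot be replaced by $\mathcal F$ in statement 2. Let $X=\sum_i\omega_i2^{-i}$, where $\omega_i$ is a fresh fair bit if $a_j<i\le4^j$ for some $j\ge1$, and $\omega_i=0$ otherwise. Here $a_1=0$ and $a_{j+1}=2\cdot4^j+N_j$, where $N_j$ is the integer whose binary digits are the last $j$ bits of the $j$th block. This source is singular and has no atoms.

Given its first $a_j$ digits, $X$ lies within $2^{-2\cdot4^j}$ of a uniform point on a progression with step $2^{-4^j}$ that fills an interval of length $2^{-a_j}$. Distinct intervals of this kind are at least $2^{-4^{j-1}-1}$ apart.

Let $r=2^{-t}$ with $\frac324^{j-1}\le t\le\frac324^j$, and let $j\to\infty$. Since $a_j$ is uniform on $2^{j-1}$ values, $|t-a_j|\to\infty$ in probability. When $a_j-t$ is large, $P_{X,r}$ is close to $\delta_0$. When $t-a_j$ is large, it is with high probability close to normalized counting measure on $2^{t-4^j}\mathbb Z$. (By the tightness noted in Section A.1, it is enough to check these statements on bounded sets.) So statement 2 holds. But along $t=4^j$ the blow-ups converge to normalized counting measure on $\mathbb Z$, which is not flat.

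## A Appendix

We first prove a covering estimate that is uniform over sources and scales. We use it to compare the rate functions with each other and with the lossy likelihood. The results in the text are proved last. Throughout, $Z_s:=Z_s^P$ and $\mu f:=\int f\,d\mu$.

### A.1 A covering lemma

Let $I_\ell(x)$ be the cube containing $x$ in the grid of half-open cubes of side $\ell$, and put $C_0:=(5e)^d$. The following is a version of the covering lemma used for kernel rules [4, Chapter 10].

**Lemma A.1.** For probability measures $\mu$ and $Q$, $\ell>0$ and $0<t\le s$,

$$\int\frac{Z_t^Q(x)}{\mu(I_\ell(x))}\,\mu(dx)\le\Big(3+\frac{\sqrt{\pi/t}}{\ell}\Big)^d,\qquad \int\frac{Z_t^Q}{Z_s^\mu}\,d\mu\le C_0\Big(\frac st\Big)^{d/2}.$$

*Proof.* By linearity we may take $Q=\delta_y$. The first integral is at most

$$\sum_I\sup_{x\in I}k_t(x,y)\le\Big(1+2\sum_{j\ge0}e^{-t\ell^2j^2}\Big)^d,$$

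where the sum on the left is over cubes. Comparison with a Gaussian integral gives the first bound. For the second, take $\ell=s^{-1/2}$ and use $Z_s^\mu(x)\ge e^{-d}\mu(I_\ell(x))$. □

We record three consequences.

*Tightness.* For $t\le1$ we have $EZ_t^{P_{X,r}}(0)\le C_0t^{-d/2}$. So the laws of $P_{X,r}$, $r>0$, are tight in $\mathcal M$.

*A law of large numbers.* Fix $\sigma,\sigma',\eta>0$ and nonrandom probability measures $Q_n\ge\eta P$. The ratio $Z^{Q_n}_{\sigma'/D_n}(X)/Z_{\sigma/D_n}(X)$ and its reciprocal have bounded means. Its logarithm is therefore bounded in $L^2$, and

$$\int\log\frac{Z^{Q_n}_{\sigma'/D_n}}{Z_{\sigma/D_n}}\,d(\hat P_n-P)=o_P(1). \tag{A.1}$$

*Other forms of (4.1).* For fixed $\sigma>0$, let $p_n(x)$ be any one of $P(O(x,\sqrt{D_n}))$, $P(I_{\sigma\sqrt{D_n}}(x))$ and $2Z_{\sigma/D_n}(x)$. Then (4.1) is equivalent to

$$\frac1n\sum_{i=1}^n\log\Big(1+\frac1{np_n(X_i)}\Big)=o_P(1). \tag{A.2}$$

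To see this, note that an average of $n$ independent copies of $\xi_n\ge0$ is $o_P(1)$ exactly when $(Ee^{-\xi_n/n})^n\to1$, that is, when $E\min\{n,\xi_n\}\to0$. This settles the first choice of $p_n$. By Lemma A.1, the ratio $p/q$ of any two choices has bounded mean. For $M\ge1$,

$$\log\Big(1+\frac1{nq}\Big)\le M\log\Big(1+\frac1{np}\Big)+\frac p{Mq},$$

so (A.2) does not depend on the choice.

### A.2 Rate functions

Let $\mu$ be $P$, a dilation of $P$, or $\hat P_n$. Define

$$\phi(\mu,Q,s):=-\int\log Z_s^Q\,d\mu,\qquad\phi(\mu,s):=\inf_Q\phi(\mu,Q,s).$$

These are concave and nondecreasing in $s$. The entropy assumption and Lemma A.1 make $\phi(\mu,\mu,s)$ finite. For $D>0$ we have the standard dual formulas (see [6, Proposition A.1] and [3])

$$R(\mu,Q,D)=\sup_{s>0}[\phi(\mu,Q,s)-sD],\qquad R(\mu,D)=\sup_{s>0}[\phi(\mu,s)-sD],$$

$$\phi(\mu,s)=\inf_{D>0}[R(\mu,D)+sD].$$

Notice that $g(s)=\phi(P,P,s)-\phi(P,s)$. Lemma A.1 and Jensen's inequality give $0\le g\le\log C_0$, and hence $0\le G\le\log C_0$.

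Fix an integer $A>2\log(2^{1+d/2}C_0)$. Let $\varphi$ be either $\phi(\mu,\cdot)$, or $\phi(\mu,Q,\cdot)$ with $Q\ge\mu/2$. The same two inequalities give

$$\varphi(s)-\varphi(s/2)\le\log(2^{1+d/2}C_0)<A/2. \tag{A.3}$$

By concavity the right derivative of $\varphi$ at $s$ is at most $A/s$, so

$$0\le\varphi(s')-\varphi(s)\le A\log(s'/s),\qquad s\le s'. \tag{A.4}$$

It also follows that $\varphi(s)-sD$ is nonincreasing for $s\ge A/D$. For $1/\epsilon\in\mathbb N$, let $\mathcal S_\epsilon:=\{\epsilon,2\epsilon,\dots,A\}$. Rounding $sD$ up to this grid gives

$$0\le\sup_{s>0}[\varphi(s)-sD]-\max_{\sigma\in\mathcal S_\epsilon}[\varphi(\sigma/D)-\sigma]\le\epsilon. \tag{A.5}$$

In fact, (A.5) holds for any concave nondecreasing $\varphi$ with $\varphi(A/D)-\varphi(A/(2D))\le A/2$.

Since only slopes $s\le A/D$ matter, the right derivatives of $R(P,\cdot)$ and $R(P,P,\cdot)$ at $D$ lie in $[-A/D,0]$. Therefore

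$$|G(D)-G(D')|\le A|\log(D/D')|. \tag{A.6}$$

For the same reason $R(P,D)+sD$ is nondecreasing for $D\ge A/s$. Rounding up again gives $\phi(P,s)\ge\min_{\sigma\in\mathcal S_\epsilon}[R(P,\sigma/s)+\sigma]-\epsilon$, while $\phi(P,P,s)\le R(P,P,\sigma/s)+\sigma$ for every $\sigma$. These bounds and (A.5) yield

$$\min_{\sigma\in\mathcal S_\epsilon}g(\sigma/D)-\epsilon\le G(D)\le\max_{\sigma\in\mathcal S_\epsilon}g(\sigma/D)+\epsilon,\qquad g(s)\le\max_{\sigma\in\mathcal S_\epsilon}G(\sigma/s)+\epsilon. \tag{A.7}$$

### A.3 From rate functions to lossy likelihoods

Chernoff's bound gives $L_n(Q)\ge R(\hat P_n,Q,D_n)$. For the reverse inequality we use the usual change of measure, with estimates that do not depend on $D_n$.

**Lemma A.2.** Fix the data and a probability measure $Q$, and write $z_\sigma(i):=Z^Q_{\sigma/D_n}(X_i)$. Let $K\ge1$ and $0<\epsilon<1/2$. If

$$\frac1n\sum_i\log\frac{z_{K/2}(i)}{z_K(i)}<\frac K4\qquad\text{and}\qquad\frac1n\sum_i\frac{z_{\epsilon/2}(i)}{z_K(i)}\le\frac{n\epsilon^4}{16},$$

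then $L_n(Q)\le R(\hat P_n,Q,D_n)+(K+1)\epsilon+n^{-1}\log2$.

*Proof.* The function $h(\sigma):=-\frac1n\sum_i\log z_\sigma(i)-(1-\epsilon)\sigma$ is smooth and concave, and $h(K)<h(K/2)$. So it attains its maximum over $[\epsilon,\infty)$ at some $\sigma<K$.

Let the $Y_i$ be independent, with densities $k_{\sigma/D_n}(X_i,\cdot)/z_\sigma(i)$ with respect to $Q$. Let $\bar U$ be the average of $U_i:=\sigma|X_i-Y_i|^2/D_n$. Then $h'(\sigma)=E\bar U/\sigma-(1-\epsilon)\le0$, with equality unless $\sigma=\epsilon$. In either case

$$\sigma-K\epsilon\le E\bar U\le\sigma-\epsilon^2.$$

Also $EU_i^2\le8Ee^{U_i/2}\le8z_{\epsilon/2}(i)/z_K(i)$, so $\operatorname{Var}\bar U\le\epsilon^4/2$. Thus $\sigma-(K+1)\epsilon\le\bar U\le\sigma$ with probability at least $1/2$, and

$$Q^n(B(X_1^n,D_n))=E\big[e^{n\bar U};\bar U\le\sigma\big]\prod_iz_\sigma(i)\ge\tfrac12e^{n\sigma-n(K+1)\epsilon}\prod_iz_\sigma(i).\qquad\square$$

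We apply this twice. For $Q=P$ and $K=2A$, the first hypothesis holds with probability tending to one by (A.1) and (A.3). So does the second, by Lemma A.1 and Markov's inequality. Hence $L_n(P)=R(\hat P_n,P,D_n)+o_P(1)$.

Next, replacing any $Q$ by $(1-\eta)Q+\eta\hat P_n$ increases $R(\hat P_n,Q,D_n)$ by at most $-\log(1-\eta)$. By Lemma A.1 with $\mu=\hat P_n$, the new measure satisfies both hypotheses, with $K$ depending only on $d$ and $\eta$, for all $n$ beyond a nonrandom threshold. Letting $n\to\infty$, then $\epsilon\to0$, then $\eta\to0$, we get $L_n^*=R(\hat P_n,D_n)+o(1)$. Altogether,

$$\Gamma_n=R(\hat P_n,P,D_n)-R(\hat P_n,D_n)+o_P(1). \tag{A.8}$$

### A.4 Proofs

#### A.4.1 Proof of Proposition 2.1

Define the matrix

$$\Sigma_s^\nu:=\frac{2s}{Z_s^\nu(0)}\int xx^{\mathsf T}e^{-s|x|^2}\,\nu(dx).$$

Since $Z_s^\nu$ has a maximum at $0$, its gradient vanishes there, and

$$\frac{Z_s^\nu(y)}{Z_s^\nu(0)}=1-s\langle y,(\mathrm{Id}-\Sigma^\nu_s)y\rangle+o(|y|^2),\qquad \Sigma_s^\nu\le \mathrm{Id}.$$

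Let $V$ be the span of all limits $u=\lim y_j/|y_j|$ with $0\ne y_j\in\operatorname{supp}\nu$ and $y_j\to0$. Let $m:=\dim V$. Equality on the support gives $\langle u,(\mathrm{Id}-\Sigma_s^\nu)u\rangle=0$ for each such $u$. Since $\mathrm{Id}-\Sigma^\nu_s$ is positive semidefinite, $\Sigma_s^\nu$ fixes every vector of $V$, for every $s$.

We have

$$\frac{d\log Z_s^\nu(0)}{d\log s}=-\tfrac12\operatorname{tr}\Sigma_s^\nu\ge-\frac d2. \tag{A.9}$$

Thus $Z_t^{\nu_{0,r}}(0)\le t^{-d/2}$ for $t\le1$, and the blow-ups are relatively compact. Let $\nu'$ be a limit along $r_j\to0$. It is peaked and carried by $V$. The matrix $\Sigma_s^{\nu'}=\lim_j\Sigma^\nu_{s/r_j^2}$ is therefore the orthogonal projection onto $V$. Applying (A.9) to $\nu'$ gives $Z_s^{\nu'}(0)=s^{-m/2}$.

It follows that $(s/\pi)^{m/2}Z_s^{\nu'}\le\pi^{-m/2}$ on $V$. The left side is the density of $\nu'$ convolved with a Gaussian on $V$. Letting $s\to\infty$ gives $\nu'\le\pi^{-m/2}\mathrm{Leb}_V$. Both measures have $Z_1(0)=1$, so they are equal. □

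#### A.4.2 Proof of Propositions 3.1 and 3.2

Extend $L_n$ to finite measures by the same formula. Let $f$ be bounded with Lipschitz constant $\kappa$. On the distortion ball, $|\frac1n\sum_if(y_i)-\hat P_nf|\le\kappa\sqrt{D_n}$, so

$$L_n(e^fQ)\le L_n(Q)-\hat P_nf+\kappa\sqrt{D_n}. \tag{A.10}$$

Normalizing $e^fQ$ gives

$$L_n(Q)-L_n^*\ge\hat P_nf-\log Qe^f-\kappa\sqrt{D_n}. \tag{A.11}$$

Apply this to $\pm tf$ and use Hoeffding's lemma. For every $t>0$,

$$|\hat P_nf-Qf|\le\frac{L_n(Q)-L_n^*}t+\frac t2\|f\|_\infty^2+\kappa\sqrt{D_n}. \tag{A.12}$$

Lossy MLEs satisfy $L_n(\hat\theta_n)-L_n^*\le\Gamma_n+\epsilon_n$. So (A.12) shows that they are consistent if $\Gamma_n=o_P(1)$.

Otherwise there is a $\delta>0$ such that $\operatorname{Prob}\{\Gamma_n>\delta\}>\delta$ for infinitely many $n$. Take $-\log(1-\epsilon)\le\delta/2$. The measures $(1-\epsilon)Q+\epsilon\delta_z$ show that the infimum of $L_n$ over (3.1) is at most $L_n^*+\delta/2$. Thus $\hat\theta_n\ne P$ when $\Gamma_n>\delta$ and $n$ is large. Since $P$ is isolated in (3.1), this proves Proposition 3.2.

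For Proposition 3.1, work on the almost sure event that $\hat P_n\to P$. Let $Q_n\to Q$. Take limits in (A.11) and then the supremum over $f$. The Donsker–Varadhan formula gives $\liminf[L_n(Q_n)-L_n^*]\ge H(P\|Q)$.

For the other half, suppose that $H(P\|Q)<\infty$. Write $Q=hP+Q^\perp$ with $Q^\perp$ singular to $P$, so that $H(P\|Q)=-P\log h$. Choose bounded Lipschitz $f_j$ with $f_j\to\log h$ and $e^{f_j}\to h$ in $L^1(P)$. Choose $Q_n^\circ$ with $L_n(Q_n^\circ)-L_n^*\to0$. By (A.12), $Q_n^\circ\to P$. Let $Q_{n,j}$ be the normalization of $e^{f_j}Q_n^\circ+Q^\perp$. By (A.10),

$$\limsup_n[L_n(Q_{n,j})-L_n^*]\le-Pf_j+\log\big(Pe^{f_j}+Q^\perp(\mathbb R^d)\big).$$

As $j\to\infty$, the right side tends to $H(P\|Q)$ and $\lim_nQ_{n,j}$ tends to $Q$. A diagonal sequence completes the proof. □

#### A.4.3 Proof of Proposition 4.1

For fixed $\sigma>0$, write $s=\sigma/D_n$ and

$$\hat a(\sigma):=\phi(\hat P_n,P,s),\qquad\hat g(\sigma):=\hat a(\sigma)-\phi(\hat P_n,s)=\sup_Q\int\log\frac{Z_s^Q}{Z_s}\,d\hat P_n.$$

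By (A.1), $\hat a(\sigma)-\phi(P,P,s)$ is independent of $\sigma$ up to $o_P(1)$. In particular, (A.5) applies to $\phi(\hat P_n,P,\cdot)$ at $D_n$ with probability tending to one. By (A.8), $\Gamma_n$ is within $\epsilon+o_P(1)$ of

$$\max_{\mathcal S_\epsilon}[\hat a(\sigma)-\sigma]-\max_{\mathcal S_\epsilon}[\hat a(\sigma)-\hat g(\sigma)-\sigma].$$

Similarly, $G(D_n)$ is within $\epsilon$ of the same expression with $\phi(P,P,s)$ and $g(s)$ in place of $\hat a$ and $\hat g$. For (a) and (b), it therefore suffices to compare $\hat g(\sigma)$ with $g(s)$ for each fixed $\sigma$.

*Part (a).* Choose nonrandom measures that come within $\eta$ of the supremum defining $g(s)$, and mix them with $P$ in proportions $1-\eta$ and $\eta$. Then (A.1) gives $\hat g(\sigma)\ge g(s)-\eta+\log(1-\eta)-o_P(1)$. Let $\eta\to0$.

*Part (b).* Fix $\eta\in(0,1)$ and use cubes of side $\eta/\sqrt s$. Put

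$$\tilde P:=\sum_I\hat P_n(I)\,P(\cdot\mid I),\qquad H_n:=H(\tilde P\|P)=\frac1n\sum_i\log\frac{\hat P_n(I(X_i))}{P(I(X_i))}.$$

Let $T$ be the left side of (A.2) for these cubes. By Jensen's inequality,

$$Ee^{H_n-T}\le E\,\frac{\hat P_n(I(X_1))}{P(I(X_1))+1/n}\le1.$$

Since $H_n\ge0$ and $0\le T=o_P(1)$, it follows that $H_n=o_P(1)$.

At a cost of $-\log(1-\eta)$, we may restrict the supremum defining $\hat g$ to $Q\ge\eta P$. If $x$ and $x'$ lie in the same cube, then $s|x-y|^2\le(1+\eta)(s|x'-y|^2+d\eta)$ for all $y$. Using this in both directions gives

$$\int\log\frac{Z_s^Q}{Z_s}\,d\hat P_n\le\tilde PF+3d\eta,\qquad F:=\log\frac{Z^Q_{s/(1+\eta)}}{Z_{s(1+\eta)}}.$$

We have $F\ge\log\eta$ and $Pe^F\le2^dC_0$. So $\log Pe^{\lambda F}\le\lambda PF+C\lambda^2$ for $0<\lambda\le1/2$, where $C$ depends only on $d$ and $\eta$. The Donsker–Varadhan inequality and (A.4) now give, uniformly in $Q$,

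$$\tilde PF\le PF+C\lambda+H_n/\lambda\le g(s)+2A\eta+C\lambda+H_n/\lambda.$$

Letting $n\to\infty$, then $\lambda\to0$, then $\eta\to0$ shows that $\hat g(\sigma)\le g(s)+o_P(1)$.

*Part (c).* We test $P$ against $Q=(P+\hat P_n)/2$. For fixed $\sigma$, let

$$u_i:=\frac1{nZ_s(X_i)},\qquad w_i:=u_i\sum_{j\ne i}k_s(X_i,X_j),\qquad\xi_i:=\log\Big(1+\frac{w_i-1}{2+u_i}\Big),$$

and let $T_n(\sigma):=\frac1n\sum_i\log(1+u_i/2)$. Then

$$\phi(\hat P_n,Q,s)=\hat a(\sigma)-T_n(\sigma)-\frac1n\sum_i\xi_i.$$

Given $X_i$, the variable $w_i$ has mean $1-1/n$ and variance at most $u_i$. For $v\ge-1/2$ we have $\log(1+v)\ge v-v^2$ and $|\log(1+v)|\le2|v|$. Hence

$$E[\xi_i\mid X_i]\ge-\frac{u_i}{(2+u_i)^2}-\frac1n\ge-\frac12\log\Big(1+\frac{u_i}2\Big)-\frac1n,\qquad E[\xi_i^2\mid X_i]\le1.$$

Deleting the $j$th term from $w_i$ changes $\xi_i$ by at most $u_ik_s(X_i,X_j)/(1+u_i)$. Given $X_j$, these bounds are independent over $i\ne j$ and lie in $[0,1]$. Their means sum to at most $C_0$, by Lemma A.1. So removing all dependence on $X_j$ from $\sum_i\xi_i$ changes it by an amount that is bounded in $L^2$. The Efron–Stein inequality gives $\operatorname{Var}(\frac1n\sum_i\xi_i)\to0$. Therefore

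$$\frac1n\sum_i\xi_i=\frac1n\sum_iE[\xi_i\mid X_i]+o_P(1)\ge-\tfrac12T_n(\sigma)-o_P(1).$$

Since $Q\ge\hat P_n/2$, (A.5) yields

$$R(\hat P_n,D_n)\le\max_{\mathcal S_\epsilon}\big[\hat a(\sigma)-\sigma-\tfrac12T_n(\sigma)\big]+\epsilon+o_P(1).$$

Let $\sigma_n$ attain this maximum. Now $R(\hat P_n,P,D_n)$ is at least $\hat a(\sigma_n)-\sigma_n$ and at least $\hat a(1)-1$. If $\Gamma_n=o_P(1)$, then (A.8) gives

$$T_n(\sigma_n)\le2\epsilon+o_P(1),\qquad\hat a(1)-\hat a(\sigma_n)\le2+o_P(1). \tag{A.13}$$

It remains to pass from $\sigma_n$ to $1$. Fix $K,M>0$ and consider an index $i$ with $nZ_{1/D_n}(X_i)\le K$. Either $Z_{\sigma_n/D_n}(X_i)>e^MZ_{1/D_n}(X_i)$, which requires $\sigma_n<1$, or $nZ_{\sigma_n/D_n}(X_i)\le Ke^M$. By (A.13), the fraction of such indices is at most

$$\frac2M+\frac{2\epsilon}{\log(1+1/(2Ke^M))}+o_P(1).$$

Letting $\epsilon\to0$ and then $M\to\infty$ shows that $nZ_{1/D_n}(X)\to\infty$ in probability. By Lemma A.1 the same holds for $nZ_{\sigma/D_n}(X)$, for each fixed $\sigma$.

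The difference between the $i$th summands of $T_n(\sigma)$ and $T_n(1)$ thus tends to zero in probability. It is dominated by $|\log(Z_{\sigma/D_n}/Z_{1/D_n})(X_i)|$, which is bounded in $L^2$. So $T_n(\sigma)-T_n(1)\to0$ in $L^1$ for each of the finitely many $\sigma\in\mathcal S_\epsilon$. Now (A.13) gives $T_n(1)\le2\epsilon+o_P(1)$. Since $\epsilon$ is arbitrary, (A.2) holds. □

#### A.4.4 Proof of Proposition 4.4

Replace $P$ by the law of $X/r_j$. The scale is now $1$ and the source depends on $j$, which we suppress. No constant below depends on $j$. Write $k=k_1$, $Z=Z_1$ and

$$c(y):=\int\frac{k(x,y)}{Z(x)}\,P(dx).$$

Then $c\le C_0$ and $Pc=1$. For a probability measure $Q$, the ratio $\Phi:=Z_1^Q/Z$ satisfies $P\Phi=Qc$. The classical condition for $P$ to be its own optimal reproduction distribution is $c\le1$ [3]. We need an approximate version of it.

*Necessity.* Suppose that $g(1)\to0$. Fix $v\in\mathbb R^d$, let $P^v$ be the translate of $P$ by $v$, and let $Q\le2(P+P^v)$. We have $Z(x-v)\le e^{3|v|^2}Z_{3/4}(x)$, and $(Z_{3/4}/Z)^2\le Z_{1/2}/Z$ by Cauchy–Schwarz. So Lemma A.1 gives $P(\Phi-1)^2\le C_v$. For $0<t\le1/2$,

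$$g(1)\ge P\log(1+t(\Phi-1))\ge t(Qc-1)-C_vt^2.$$

Thus $Qc\le1+o(1)$ uniformly over these $Q$.

Taking $Q=(1+1_S-P(S))P$ with $S=\{c>1\}$ shows that $P|c-1|\to0$. Next take $Q$ to be the image of $P$ under the map that moves $y$ to $y+v$ when $c(y+v)>c(y)$ and fixes it otherwise. This shows that $E(c(X+v)-c(X))_+\to0$, and so

$$E(c(X+v)-1)_+\to0. \tag{A.14}$$

We now show that $Z$ is nearly constant locally. Let $(X,Y)$ have distribution $k(x,y)P(dx)P(dy)/Z(x)$. Then $Y$ has distribution $cP$, and $E|X-Y|^2\le2\log P(Z_{1/2}/Z)\le A$. The ratio $\zeta:=Z(X)/Z(Y)$ has mean $1$. For $0<t<1$,

$$-E\log\zeta=\int(c-1)\log\frac Z{Z_t}\,dP+E\log\frac{Z_t(Y)}{Z_t(X)}.$$

For fixed $t$ the first term tends to zero, because $c\to1$ in $L^2(P)$ and the logarithm is bounded in $L^2(P)$. For the second term, use

$$|Y-z|^2\ge(1-\sqrt t)|X-z|^2-|X-Y|^2/\sqrt t.$$

This gives $\log Z_t(Y)\le\log Z_{t(1-\sqrt t)}(X)+\sqrt t\,|X-Y|^2$. By (A.4), the second term is at most $A\sqrt t-A\log(1-\sqrt t)$. Let $t\to0$. With $\Psi(u):=u-1-\log u\ge0$, we conclude that

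$$E\Psi(\zeta)\to0. \tag{A.15}$$

The functionals

$$c^\nu(v):=\int\frac{k(x,v)}{Z_1^\nu(x)}\,\nu(dx),\qquad J(\nu):=\int e^{-|y|^2}\,\Psi\big(1/Z_1^\nu(y)\big)\,\nu(dy)$$

are nonnegative and lower semicontinuous on $\mathcal M$. At $\nu=P_{X,1}$ they equal $c(X+v)$ and $E[\Psi(\zeta)\mid X]$. Let $\Pi$ be any subsequential limit of the laws of $P_{X,1}$. By (A.14) and (A.15), $\Pi$-almost every $\nu$ has $J(\nu)=0$ and $c^\nu(v)\le1$ for all rational $v$.

The first property gives $Z_1^\nu=1$ on $\operatorname{supp}\nu$. Then $c^\nu=Z_1^\nu$, and the second property gives $Z_1^\nu\le1$ everywhere. So $\Pi(\mathcal K_1)=1$. By tightness, $E\operatorname{dist}(P_{X,1},\mathcal K_1)\to0$.

*Sufficiency.* Fix $\epsilon>0$. There are a compact $\mathcal C\subset\mathcal M$ and $\delta_j\to0$ such that

$$S_j:=\{x:P_{x,1}\in\mathcal C,\ \operatorname{dist}(P_{x,1},\mathcal K_1)\le\delta_j\}$$

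has probability at least $1-\epsilon$ for large $j$. We claim that

$$\limsup_j\ \sup_y\int_{S_j}\frac{k(x,y)}{Z(x)}\,P(dx)\le1. \tag{A.16}$$

Take any sequence $y_j$ and any $\rho>0$. By Lemma A.1, the region $|x-y_j|>\rho$ contributes at most $2^{d/2}C_0e^{-\rho^2/2}$. If the rest of $S_j$ is nonempty, pick a point $x_j$ in it. Every subsequence has a further subsequence along which $P_{x_j,1}\to\nu\in\mathcal K_1$ and $y_j-x_j\to v$. Along it, the contribution of $|x-y_j|\le\rho$ has upper limit at most $c^\nu(v)=Z_1^\nu(v)\le1$. Letting $\rho\to\infty$ proves (A.16).

Now use $\log\Phi\le\Phi-1$ on $S_j$ and $\log\Phi\le\sqrt\Phi$ on its complement. Uniformly in $Q$, this gives $P\log\Phi\le\epsilon+\sqrt{C_0\epsilon}+o(1)$. So $g(1)\to0$. □

#### A.4.5 Proof of Theorem 4.5

By (A.7), statement 1 is equivalent to $g(s)\to0$ as $s\to\infty$. By Proposition 4.4 and tightness, this holds if and only if every limit law of $P_{X,r}$, as $r\to0$, is carried by $\mathcal K_1$. The set of limit laws is preserved by each map $\nu\mapsto\nu_{0,r'}$. So in that case each limit law is carried by every $\mathcal K_s$, and hence by $\mathcal K$. Thus statements 1 and 2 are equivalent.

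Theorem 4.2 shows that 1 implies 3. Choosing $D_n$ to decrease slowly enough shows that 3 implies 4. If 4 holds, then $G(D_n)\to0$. Every small $D$ lies between $D_n$ and $D_{n+1}$ for some large $n$, so (A.6) gives 1.

We turn to (4.2). By (A.7), its left side holds if and only if the averages of $g(e^{2t})$ tend to zero. Proposition 4.4 applies to arbitrary sequences, so each of the bounded functions $g(e^{2t})$ and $E\operatorname{dist}(P_{X,e^{-t}},\mathcal K_1)$ is uniformly small where the other is small enough. Hence the left side of (4.2) is equivalent to

$$\frac1\tau\int_0^\tau E\operatorname{dist}(P_{X,e^{-t}},\mathcal K_1)\,dt\to0. \tag{A.17}$$

The right side of (4.2) implies this, since $\mathcal F\subset\mathcal K_1$.

Conversely, assume (A.17). Let $\Pi_\tau$ be the law of $P_{X,e^{-U}}$, where $U$ is independent of $X$ and uniform on $[0,\tau]$. These laws are tight. Let $\Pi$ be a limit as $\tau\to\infty$. The map $\nu\mapsto\nu_{0,r}$ moves $\Pi_\tau$ by at most $|\log r|/\tau$ in total variation, so it preserves $\Pi$. By (A.17), $\Pi(\mathcal K_1)=1$, and invariance gives $\Pi(\mathcal K)=1$. Using invariance again, and then Proposition 2.1,

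$$\int\operatorname{dist}(\nu,\mathcal F)\,\Pi(d\nu)=\lim_{r\to0}\int\operatorname{dist}(\nu_{0,r},\mathcal F)\,\Pi(d\nu)=0.$$

This holds for every limit $\Pi$, which proves the right side of (4.2). □

#### A.4.6 Proof of Corollary 4.6

Since $G(D)\to0$, we need only examine (4.1). Put $\beta_r:=r^m/P(O(X,r))$. As $r\to0$, this converges almost surely to a finite positive limit. With $r=\sqrt{D_n}$, the logarithm in (4.1) is $\log(1+\beta_r/(nr^m))$. It tends to zero in probability if and only if $nr^m\to\infty$. So it suffices to show that $\log(1+\beta_r)$ is uniformly integrable over $r\le1$.

Take $\ell=r/(2\sqrt d)$, so that $I_\ell(x)\subset O(x,r)$. A compact submanifold meets at most $Cr^{-m}$ cubes of side $\ell$, so in that case $E\beta_r\le C$. When $m=d$, Lemma A.1 shows that $E[\beta_rZ_1(X)]$ is bounded. We also have

$$\log(1+\beta_r)\le\log(1+\beta_rZ_1(X))-\log Z_1(X),$$

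and the last term is integrable. Uniform integrability follows in both cases. □

#### A.4.7 Proof of Proposition 4.7

Suppose that $\liminf G=0$. By (A.7), $g(r_j^{-2})\to0$ for some $r_j\to0$. By Proposition 4.4 and tightness, some $\nu\in\mathcal K_1$ is a limit of blow-ups $P_{x_j,r_j}$ along a subsequence, with $x_j\in\operatorname{supp}P$. This $\nu$ satisfies the $\alpha$-regularity bounds for all $r>0$, with a new constant. The gradient of $Z_1^\nu$ vanishes on the support, so

$$\int(x-y)e^{-|x-y|^2}\,\nu(dx)=0,\qquad y\in\operatorname{supp}\nu. \tag{A.18}$$

We finish with Marstrand's touching-ball argument [17], which turns out to need (A.18) at only one scale. Among all nonzero measures that are $\alpha$-regular at all scales and satisfy (A.18), choose $\nu$ whose support spans an affine subspace $V$ of least dimension $m$. Regularity gives $\alpha\le m$, and so $\alpha<m$.

If all of $V$ were within a bounded distance of $\operatorname{supp}\nu$, then balls of large radius $\rho$ centered in the support would have mass at least a constant times $\rho^m$. This is impossible, so there are $z_j\in V$ whose distances $\rho_j$ to the support tend to infinity. Let $y_j$ be a point of the support nearest to $z_j$. Along a subsequence, $(z_j-y_j)/\rho_j$ converges to a unit vector $u$, and $\nu_{y_j,1}$ converges to some $\nu'$.

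The measure $\nu'$ is again $\alpha$-regular, satisfies (A.18), and has $0$ in its support. It is carried by the half-space $\{x\in V-V:\langle x,u\rangle\le0\}$. By (A.18) at $y=0$, it is carried by the boundary of that half-space, which has dimension $m-1$. This contradicts the choice of $m$. □
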